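\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\Int}{int}
\DeclareMathOperator{\Span}{span}

\title{Local Controllability of a Soaring Bird Model along Its Reference Climb: A Short Proof for Every Positive Algebraic Lift Coefficient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Albatrosses draw energy from wind shear by a maneuver called dynamic soaring (DS). A theorem of Eisa and Pokhrel says that a seven-state DS model, with the roll rate as its only input, is locally controllable along the constant-roll trajectory through a specified climbing state. Their argument uses Lie brackets of length up to six, generated by computer algebra, and the theory of neutralization of bad brackets. In this paper, we give a proof that can be checked by hand and computes no bracket. It has two layers. The first treats still air, where two differentiations of an adjoint relation show that the linearization is controllable along a banked climb to the vertical. The second carries this fact to the specified state and wind by the Lindemann--Weierstrass theorem. We obtain controllability at every positive time for which the reference trajectory exists. The constant lift coefficient may be any positive algebraic number, and so any positive terminating decimal. All other positive values are covered too, with at most finitely many exceptions.
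\end{abstract}

\section{Introduction}

\subsection{Controllability of soaring flight}
A bird that climbs into a wind growing with height, turns, and descends with the wind can recover the energy that it loses to drag. This mechanism, dynamic soaring (DS), was described by Rayleigh \cite{rayleigh} and is usually studied with a point-mass model \cite{bousquet}. The model has far fewer inputs than states, so one asks whether the inputs can correct small deviations in every direction.

Mir, Taha, Eisa and Maqsood \cite{mir} studied this question with geometric control theory. Eisa and Pokhrel \cite{EP} then held the lift coefficient $C_L$ constant and kept a single input, the roll rate. Their main theorem \cite[Theorem 3.5]{EP} asserts local controllability along the zero-input trajectory through one numerically specified state of the windward climb. It is the basis of their extremum seeking controller, and we know of no proof of it other than theirs.

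\subsection{Motivation: a rank condition without Lie bracket computations}
The proof in \cite{EP} has two parts. The first is the assertion that the drift $\bm f$, the control field $\bm b$ and their brackets of length up to six have rank seven at the initial state. Two of these brackets are printed, and the rest are left to a Mathematica program. The second part assigns weights to brackets in order to neutralize $[\bm b,[\bm f,\bm b]]$, and applies the sufficient condition of Sussmann \cite{sussmann} and of Bianchini and Stefani \cite{BS}.

Apart from $\bm f$, the spanning fields in \cite{EP} all have the form $\ad_{\bm f}^k\bm b$. This suggests that the linearization along the trajectory is already controllable, which would make the second part unnecessary. The real difficulty is the rank. It is awkward to evaluate at the given state, but easy to understand in still air near vertical flight, where the heading spins infinitely fast. The sines, cosines and exponentials of the given data satisfy no accidental polynomial relation, and this lets us pass from the easy state to the given one.

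\subsection{Contribution and organization of this paper}
We prove the theorem of \cite{EP} for its model, parameters, initial state and control sets, with a stronger, exact-time conclusion. The text of \cite{EP} does not give the number at which $C_L$ is fixed. We therefore treat every positive algebraic value, which includes any value that could be entered as a decimal. Among all positive real values, the proof leaves undecided at most finitely many, all transcendental. We make no claim for those.

The new steps are Lemma \ref{lem:still} and the transfer in the proof of Theorem \ref{thm:main}. The tools are classical. For the linear test along a trajectory see \cite{SM,coron}, and for its adjoint form see \cite{BC}; we include a proof. The Lindemann--Weierstrass theorem \cite{baker} has been used before in control theory to rule out equalities between numbers, for example in deciding reachability for linear systems \cite{DP}.

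Section \ref{sec:model} gives the model. Section \ref{sec:overview} collects the classical tools, and Section \ref{sec:analysis} states and proves the theorem. Section \ref{sec:conclusions} concludes.

\section{Problem Formulation of Dynamic Soaring}\label{sec:model}

\subsection{Modeling of wind shear}
As in \cite{bousquet,EP}, the wind speed at altitude $z$ is logistic:
\begin{equation}\label{eq:wind}
W(z)=\frac{W_0}{1+e^{-z/\delta}},\qquad\text{so that}\qquad
W'=\frac{W}{\delta}\Bigl(1-\frac{W}{W_0}\Bigr).
\end{equation}

\subsection{Flight dynamics model}
The state $\bm x=(x,y,z,V,\gamma,\psi,\phi)$ consists of the position, the airspeed, and the flight path, heading and roll angles. It lies in $\mathbb M^7=\{V>0,\ |\gamma|<\pi/2\}\subset\mathbb R^7$. Lift and drag per unit mass are $\kappa V^2$ and $\sigma V^2$, where
\[
\kappa=\frac{\rho S C_L}{2m},\qquad \sigma=\frac{\rho S(C_{D0}+KC_L^2)}{2m}.
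\]
Here $C_L>0$ is constant, and the other parameters are those of \cite{EP}, in SI units:
\begin{center}
\begin{tabular}{|c|c|c|c|c|c|c|c|}
\hline
$m$&$S$&$C_{D0}$&$K$&$\rho$&$g$&$W_0$&$\delta$\\ \hline
9.5&0.65&0.01&0.0156&1.2&9.8&7.8&7\\ \hline
\end{tabular}
\end{center}
With $\dot W=W'(z)V\sin\gamma$ and the roll rate $u$ as input, the system is
\begin{equation}\label{eq:system}
\dot{\bm x}=\bm f(\bm x)+\bm b u,\qquad
\bm f=\begin{bmatrix}
V\cos\gamma\cos\psi\\
V\cos\gamma\sin\psi-W\\
V\sin\gamma\\
-\sigma V^2-g\sin\gamma+\dot W\cos\gamma\sin\psi\\
(\kappa V^2\cos\phi-g\cos\gamma-\dot W\sin\gamma\sin\psi)/V\\
(\kappa V^2\sin\phi+\dot W\cos\psi)/(V\cos\gamma)\\
0
\end{bmatrix},\qquad
\bm b=\begin{bmatrix}0\\0\\0\\0\\0\\0\\1\end{bmatrix}.
\end{equation}
The initial state, with angles in radians, is
\begin{equation}\label{eq:initial}
\bm x_0=(0,\ 0,\ 10,\ 14,\ 0.6,\ 1.4,\ -0.1).
\end{equation}

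\section{Geometric Control Analysis of Dynamic Soaring}

\subsection{Overview of controllability along a trajectory}\label{sec:overview}
In this subsection, $\bm f$ is any real analytic vector field on an open subset of $\mathbb R^n$, $\bm b$ is a constant vector, and $\bm x_0$ is any point of the domain.

\begin{definition}
Let $U\subset\mathbb R$ have $0$ in the interior of its convex hull. The set $R(\bm x_0,T)$ consists of the values at time $T$ of the solutions of $\dot{\bm x}=\bm f(\bm x)+\bm bu$, $\bm x(0)=\bm x_0$, for bounded measurable $u$ with values in $U$. The \emph{reference trajectory} $\bm x^*$ is the solution for $u=0$. We call the system \emph{locally controllable (LC) along $\bm x^*$} if
\[
\bm x^*(T)\in\Int R(\bm x_0,T)\quad\text{for every $T>0$ at which $\bm x^*$ is defined.}
\]
\end{definition}

This implies the property in \cite[D1.5]{EP}, which concerns only some $T>0$ and the larger set of points reachable in time at most $T$.

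Write $\ad_{\bm f}\bm h=[\bm f,\bm h]=\frac{\partial\bm h}{\partial\bm x}\bm f-\frac{\partial\bm f}{\partial\bm x}\bm h$, and put
\[
\Delta_{\bm f}(\bm x_0)=\Span\{\ad_{\bm f}^k\bm b\,(\bm x_0):k\ge0\}.
\]
An \emph{adjoint solution} is a row vector $\bm p(t)$ that satisfies $\dot{\bm p}=-\bm p\,\frac{\partial\bm f}{\partial\bm x}(\bm x^*)$. The function $\bm p(t)\bm b$ is analytic, and its $k$th derivative is $\bm p\,\ad_{\bm f}^k\bm b\,(\bm x^*)$. Hence, on any time interval of positive length starting at $0$,
\begin{equation}\label{eq:dual}
\Delta_{\bm f}(\bm x_0)=\mathbb R^n\iff
\text{the only adjoint solution with $\bm p(t)\bm b\equiv0$ is $\bm p\equiv0$.}
\end{equation}

\begin{lemma}[Linear test]\label{lem:linear}
If $\Delta_{\bm f}(\bm x_0)=\mathbb R^n$, then the system is LC along $\bm x^*$.
\end{lemma}

\begin{proof}
Fix $T$. The endpoint map $E:u\mapsto\bm x(T)$ is $C^1$ near $0$ in $L^\infty(0,T)$, and each adjoint solution satisfies $\bm p(T)E'(0)v=\int_0^T\bm p(t)\bm b\,v(t)\,dt$. By \eqref{eq:dual}, $E'(0)$ is onto. The inverse function theorem, applied on an $n$-dimensional subspace, gives controls $u_\eta$ depending continuously on $\eta$ near $\bm x^*(T)$, with $E(u_\eta)=\eta$ and $u_{\bm x^*(T)}=0$. This settles the case where $U$ is a neighborhood of $0$.

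In general, $U$ contains numbers $u_-<0<u_+$. Take a small closed ball $B$ of radius $2r$ about $\bm x^*(T)$ on which $u_-\le u_\eta\le u_+$. On each of $j$ equal subintervals of $[0,T]$, let $\tilde u_\eta$ equal first $u_+$ and then $u_-$, with the same integral as $u_\eta$. The primitive of $\tilde u_\eta$ is continuous in $\eta$ and lies within $(u_+-u_-)T/j$ of that of $u_\eta$. Since $\bm b$ is constant, Gronwall's inequality shows that $E(u)$ is a Lipschitz function of the primitive of $u$, near $0$ in the uniform norm. So for large $j$ the map $\eta\mapsto E(\tilde u_\eta)$ is continuous and within $r$ of the identity on $B$. If $|\xi-\bm x^*(T)|\le r$, then $\eta\mapsto\xi+\eta-E(\tilde u_\eta)$ maps $B$ into itself. Brouwer's theorem gives a fixed point, at which $E(\tilde u_\eta)=\xi$.
\end{proof}

\begin{theorem}[Lindemann--Weierstrass; see {\cite[Theorem 1.4]{baker}}]\label{thm:LW}
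If $\alpha$ and $\beta$ are algebraic numbers that are linearly independent over $\mathbb Q$, then $e^\alpha$ and $e^\beta$ are algebraically independent. That is, no nonzero polynomial with algebraic coefficients vanishes at $(e^\alpha,e^\beta)$.
\end{theorem}

\subsection{Controllability analysis of dynamic soaring}\label{sec:analysis}
We return to \eqref{eq:system}. Let $\bm f^0$ be the still-air drift, obtained by setting $W=\dot W=0$, and abbreviate $c=\cos\gamma$ and $s=\sin\gamma$. Along a trajectory of $\bm f^0$ the roll angle is constant, and
\begin{equation}\label{eq:still}
\dot V=-\sigma V^2-gs,\qquad
\dot\gamma=\kappa V\cos\phi-\frac{gc}{V},\qquad
\dot\psi=\frac{\kappa V\sin\phi}{c}.
\end{equation}

\begin{lemma}\label{lem:still}
Suppose that the trajectory of $\bm f^0$ from $\bm x_1\in\mathbb M^7$ has $\sin\phi\cos\phi\ne0$, and that $\gamma\to\pi/2$ and $V\to V_1\in(0,\infty)$ as $t$ increases to a finite time $t_1$. Then $\Delta_{\bm f^0}(\bm x_1)=\mathbb R^7$.
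\end{lemma}

\begin{proof}
Let $\bm p=(p_x,p_y,p_z,p_V,p_\gamma,p_\psi,p_\phi)$ be an adjoint solution with $p_\phi\equiv0$. By \eqref{eq:dual}, it suffices to show that $\bm p=0$ for $t$ near $t_1$, so we may assume $s\ge1/2$. The components $p_x,p_y,p_z$ are constant. Put
\[
P=p_x\cos\psi+p_y\sin\psi,\qquad Q=-p_x\sin\psi+p_y\cos\psi.
\]
These are bounded, with $\dot P=Q\dot\psi$ and $\dot Q=-P\dot\psi$. The other adjoint equations are
\begin{align}
\dot p_V&=2\sigma Vp_V-cP-sp_z-\Bigl(\kappa\cos\phi+\frac{gc}{V^2}\Bigr)p_\gamma-\frac{\kappa\sin\phi}{c}\,p_\psi,\label{eq:pV}\\
\dot p_\gamma&=VsP+c(gp_V-Vp_z)-\frac{gs}{V}\,p_\gamma-\frac{\kappa Vs\sin\phi}{c^2}\,p_\psi,\label{eq:pg}\\
\dot p_\psi&=-VcQ,\label{eq:ppsi}\\
0=\dot p_\phi&=\kappa V\Bigl(p_\gamma\sin\phi-\frac{p_\psi\cos\phi}{c}\Bigr).\label{eq:pphi}
\end{align}

\emph{First differentiation.} Equation \eqref{eq:pphi} says that $p_\psi\cot\phi=cp_\gamma$. Differentiating this and using \eqref{eq:still}, \eqref{eq:pg} and \eqref{eq:ppsi}, we get
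\[
-VcQ\cot\phi=c\dot p_\gamma-s\dot\gamma p_\gamma
=VcsP+c^2(gp_V-Vp_z)-\frac{\kappa Vs}{\cos\phi}\,p_\gamma.
\]
Therefore
\begin{equation}\label{eq:N}
p_\gamma=\frac{c\cos\phi}{\kappa s}\,N,\qquad
p_\psi=\frac{c^2\sin\phi}{\kappa s}\,N,\qquad
N:=Q\cot\phi+sP+c\Bigl(\frac{gp_V}{V}-p_z\Bigr).
\end{equation}
After this substitution, \eqref{eq:pV} is a scalar linear equation for $p_V$ with bounded coefficient and bounded forcing. Since $t_1$ is finite, $p_V$ and $\dot p_V$ are bounded. By \eqref{eq:still}, so are $\dot V$ and $\dot\gamma$.

\emph{Second differentiation.} As $t\to t_1$, these bounds and \eqref{eq:still} give
\begin{gather*}
N=Q\cot\phi+P+O(c),\qquad
c\dot N=\kappa V(Q\sin\phi-P\cos\phi)+O(c),\\
\frac{d}{dt}\,\frac{c^2}{s}=-2\kappa Vc\cos\phi+O(c^2).
\end{gather*}
Differentiating the formula for $p_\psi$ in \eqref{eq:N} thus yields
\[
\dot p_\psi=Vc\bigl[(\sin^2\phi-2\cos^2\phi)Q-3P\sin\phi\cos\phi\bigr]+O(c^2).
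\]
Comparison with \eqref{eq:ppsi} shows that
\begin{equation}\label{eq:spin}
3P\sin\phi\cos\phi+(1-3\sin^2\phi)Q\longrightarrow0\qquad\text{as }t\to t_1.
\end{equation}

\emph{Conclusion.} Since $c=O(t_1-t)$, the last equation of \eqref{eq:still} forces $|\psi|\to\infty$. The left side of \eqref{eq:spin} is a periodic function of $\psi$ alone, so it vanishes for every $\psi$. Choosing $\psi$ with $Q=0$ and $P=(p_x^2+p_y^2)^{1/2}$, we find $p_x=p_y=0$.

Now $p_\psi$ is constant by \eqref{eq:ppsi} and tends to $0$ by \eqref{eq:N}, so $p_\psi=0$. Then \eqref{eq:N} gives $N=0$, $p_\gamma=0$ and $gp_V=Vp_z$. Multiplied by $g$, equation \eqref{eq:pV} becomes
\[
(-\sigma V^2-gs)\,p_z=(2\sigma V^2-gs)\,p_z.
\]
As $\sigma>0$, we get $p_z=0$, and hence $p_V=0$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $C_L$ be any positive algebraic number, and let $U\subset\mathbb R$ have $0$ in the interior of its convex hull. Then the system \eqref{eq:system}, with the parameters of Section \ref{sec:model}, is LC along the reference trajectory from the state $\bm x_0$ in \eqref{eq:initial}. The same holds for all but finitely many real $C_L>0$.
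\end{theorem}

\begin{proof}
By Lemma \ref{lem:linear}, we need only show that $\Delta_{\bm f}(\bm x_0)=\mathbb R^7$. Consider the states
\[
\bm q(\theta)=(0,\ 0,\ 10,\ 14,\ 6\theta,\ 14\theta,\ -\theta),\qquad 0<\theta<\pi/12,
\]
and note that $\bm x_0=\bm q(1/10)$.

\emph{A state of full rank in still air.} The equations for $(V,\gamma)$ in \eqref{eq:still} form a planar system with parameter $\phi$, which is smooth across $\gamma=\pi/2$. At $(V,\gamma,\phi)=(14,\pi/2,-\pi/12)$ it has $\dot\gamma>0$. So for $\theta_1$ slightly below $\pi/12$, the still-air trajectory from $\bm q(\theta_1)$ reaches $\gamma=\pi/2$ in finite time with $V$ close to $14$. By Lemma \ref{lem:still}, there are $k_1,\dots,k_7$ such that the fields $\ad_{\bm f^0}^{k_j}\bm b$ are independent at $\bm q(\theta_1)$. With the wind restored, put
\[
\Lambda=\det\bigl(\ad_{\bm f}^{k_1}\bm b,\dots,\ad_{\bm f}^{k_7}\bm b\bigr).
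\]

\emph{The form of $\Lambda$.} Let $\mathcal A$ be the ring generated over the algebraic numbers by the functions $V^{\pm1}$, $e^{\pm i\gamma}$, $e^{\pm i\psi}$, $e^{\pm i\phi}$ and $1/\cos\gamma$. By \eqref{eq:wind}, the entries of $\bm f$ lie in the polynomial ring $\mathcal A[W]$, and setting $W=0$ in them gives $\bm f^0$. This ring is closed under all seven partial derivatives. They commute with setting $W=0$, because $W'$ is divisible by $W$. Hence $\Lambda\in\mathcal A[W]$, and its value at $W=0$ is the still-air determinant. Substituting $(V,\gamma,\psi,\phi)=(14,6\theta,14\theta,-\theta)$, we can therefore write
\[
\Lambda=\frac{F(e^{i\theta},W)}{(e^{i\theta}\cos6\theta)^{\ell}}
\]
for an integer $\ell\ge0$ and a polynomial $F$ with algebraic coefficients. The polynomial $F$ is not zero, since $F(e^{i\theta_1},0)\ne0$.

\emph{The value at $\bm x_0$.} Here $\theta=1/10$ and $W=W(10)=W_0/(1+e^{-10/7})$. The numbers $i/10$ and $-10/7$ are linearly independent over $\mathbb Q$. By Theorem \ref{thm:LW}, $e^{i/10}$ and $e^{-10/7}$ are algebraically independent, and hence so are $e^{i/10}$ and $W(10)$. Thus $F(e^{i/10},W(10))\ne0$. It follows that $\Lambda(\bm x_0)\neq0$ and $\Delta_{\bm f}(\bm x_0)=\mathbb R^7$.

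For the last assertion, keep the indices $k_j$ found for $C_L=1$. Then $\Lambda(\bm x_0)$ is a polynomial in $C_L$ that does not vanish at $1$, so it has finitely many roots.
\end{proof}

\begin{remark}
Vertical flight occurs only on the auxiliary still-air trajectory; the reference trajectory need not approach it. Also, although the proof uses the exact values of the data, the condition $\Lambda(\bm x_0)\ne0$ is open. The conclusion therefore persists under sufficiently small real changes of the initial state and of all parameters, including $C_L$.
\end{remark}

\section{Conclusions}\label{sec:conclusions}
For every positive algebraic lift coefficient, the local controllability stated by Eisa and Pokhrel is a first-order property, and bad brackets play no part in it. The rank condition behind it can be verified by hand. In a banked still-air climb to the vertical, the spinning heading eliminates every adjoint obstruction except the differential of the mechanical energy, and drag eliminates that one. Algebraic independence then carries the rank to the specified climb in the logistic wind.

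\end{document}
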